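\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{innerpreview}{Theorem}
\newenvironment{preview}[1]
  {\renewcommand\theinnerpreview{#1}\innerpreview}{\endinnerpreview}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\F}{\mathcal{F}}

\title{Subdivided Cliques in\\ Preferential Attachment Graphs:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a preferential attachment graph, vertices arrive one by one, and each
sends $m$ edges to targets chosen in proportion to their degrees.
Dreier, Kuinke and Rossmanith showed that, in the Bollob\'as--Riordan model
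with $m\ge2$, the graph on $n$ vertices contains a one-subdivided clique of
size $\lfloor(\log n)^{1/4}\rfloor$ with probability at least
$1-e^{-c(\log n)^{1/4}}$. The model is thus asymptotically almost surely
(a.a.s.) somewhere-dense. We give a short proof that works directly with the
attachment rule and uses only Markov's inequality and the union bound.
For the same model and every $m\ge2$, it improves both exponents from $1/4$ to
$1/2$, and it yields a.a.s.\ a one-subdivided clique of size
$\Omega(\log n/\log\log n)$.
\end{abstract}

\section{Introduction}

Barab\'asi and Albert~\cite{BA} proposed preferential attachment as an
explanation for the heavy-tailed degrees found in many networks. We work with
the precise version of their model due to Bollob\'as and Riordan~\cite{BR}.
Its graph $G_m^n$ has $n$ vertices, each of which brings $m$ edges when it
arrives.

For fixed $m$ the average degree of $G_m^n$ is constant, but many algorithms
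for sparse graphs need more than that. They need the input to come from a
\emph{nowhere-dense} class~\cite{NO}, that is, a class that does not contain
short subdivisions of arbitrarily large cliques. Demaine et al.~\cite{Demaine}
observed that preferential attachment with $m\ge2$ creates any fixed
one-subdivided clique with probability bounded away from zero. Dreier, Kuinke
and Rossmanith~\cite{DKR} proved that this probability tends to one, so that
the model is a.a.s.\ \emph{somewhere-dense}. In~\cite{DKR20} they went on to
show that the largest shallow clique minors have polylogarithmic size.

\paragraph{Somewhere-denseness.}
The main theorem of~\cite{DKR}, numbered 5.4 there, is the case $\alpha=1/4$
of the following statement.

\begin{preview}{\ref{thm:main}}
There is an absolute constant $c>0$ such that for all $m\ge2$, $n\ge2$ and
$0<\alpha\le1/2$, the graph $G_m^n$ contains a one-subdivided clique of size
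$\lfloor(\log n)^\alpha\rfloor$ with probability at least
$1-e^{-c(\log n)^\alpha}$.
\end{preview}

Our aim is a simpler proof. The overall plan is taken from~\cite{DKR}: find
early vertices whose degrees stay of order $\sqrt t$ at every time $t$, and
wait until later vertices have joined each pair of them. In~\cite{DKR}, the
first step rests on a concentration theorem for degrees, which is built in
seven lemmas from Chernoff bounds on short intervals. That theorem needs a
large initial degree, so it is applied first to blocks of vertices and then to
one vertex from each block. The second step handles dependencies by means of
time windows of doubling length.

We need neither concentration nor blocks nor windows. The observation is that
the suitably normalized reciprocal of $\deg(v)-1$ does not increase in
expectation. Since an edge has only one target, the same holds for a product of
such reciprocals, even if each factor is frozen as soon as it becomes large.
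Markov's inequality then shows that $k$ given vertices are exponentially
unlikely all to fall behind, whenever each of them might do so
(Lemma~\ref{lem:rich}). The second step becomes a one-line recursion
(Lemma~\ref{lem:link}). The same argument gives a.a.s.\ one-subdivided cliques
of size $\Omega(\log n/\log\log n)$ for $m\ge2$ (Corollary~\ref{cor:dense}).

\paragraph{Tail bounds.}
The concentration theorem~\cite[Theorem~3.8]{DKR} has an interest of its own.
A variant of our calculation proves it as well, with a better error term
(Theorem~\ref{thm:tail}). This is a by-product and plays no part in the proof
of Theorem~\ref{thm:main}.

\paragraph{Martingales and common neighbors.}
Martingales are a standard tool for degrees in preferential attachment, and
ours are close to known ones. M\'ori~\cite{Mori} used martingales that are
products over several vertices. Malyshkin and Paquette~\cite[Lemma~3.2]{MP},
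who build on work of Galashin~\cite{Galashin}, bound the maximum degree in a
related model from below by showing that its normalized reciprocal is a
supermartingale. Jorritsma and Komj\'athy~\cite[Lemma~4.3]{JK} use a
martingale to bound the degree evolution of a single vertex from below.
Our contribution is to multiply separately stopped reciprocals, which supplies
all principal vertices of the clique at once.

Joining hubs through later vertices is also a familiar step in bounds on the
diameter~\cite{DHH}. Das and Ghosh~\cite{DG} determine how the number of
common neighbors of a fixed pair grows. Pittel~\cite{Pittel} obtains precise
joint asymptotics for the degrees of early vertices from the random pairing
representation of~\cite{BR}. None of these results is used below.

\section{Preliminaries}

We write $\log$ for the binary and $\ln$ for the natural logarithm. Since
$\ln n\le\log n$, Theorem~\ref{thm:main} also holds with $\ln$ in place of
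$\log$.

\subsection{The Model}

The graph $G_1^1$ is one vertex with a loop, and a loop adds two to the degree.
To obtain $G_1^{s+1}$ from $G_1^s$, add a new vertex and one edge from it to a
random target. An old vertex of degree $d$ is the target with probability
$d/(2s+1)$, and the new vertex itself is the target with probability
$1/(2s+1)$. The multigraph $G_m^n$ arises from $G_1^{mn}$ by identifying
consecutive groups of $m$ vertices to form $v_1,\dots,v_n$.

We reveal the edges one at a time. Thus $v_{t+1}$ sends the edges numbered
$mt+1,\dots,mt+m$. Let $\F_s$ be the history of the first $s$ edges, and let
$d_s(v)$ be the degree of $v$ after these edges. An edge \emph{hits} $v$ if
$v$ is its target. For $v\in\{v_1,\dots,v_t\}$ and $s\ge mt$, the definition
gives
\begin{equation}\label{eq:rule}
 d_s(v)\ge m
 \qquad\text{and}\qquad
 \P[\text{edge $s+1$ hits $v$}\mid\F_s]=\frac{d_s(v)}{2s+1}.
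\end{equation}
The degree of such a vertex grows by one when it is hit and is otherwise
unchanged.

\subsection{Sparsity}

A \emph{one-subdivided clique of size $k$} consists of $k$ \emph{principal
vertices} and $\binom k2$ further vertices, one for each pair of principal
vertices and adjacent to both members of that pair. We look for it as a
subgraph, not necessarily an induced one. Let $\omega_r(G)$ be the largest $k$
such that $G$ contains a subdivision of $K_k$ in which each edge is replaced by
a path of length at most $2r+1$. A one-subdivided clique of size $k$ shows that
$\omega_1(G)\ge k$.

\begin{definition}[see~\cite{DKR}]\label{def:dense}
A sequence of random graphs $G_n$ is \emph{a.a.s.\ somewhere-dense} if every
function $f$ admits an $r$ with $\P[\omega_r(G_n)>f(r)]\to1$ as $n\to\infty$.
\end{definition}

\section{Degree Bounds}

Degrees typically grow like the square root of time. This rate enters our
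proofs through the following inequality, valid for integers $s\ge1$ and
$r\ge0$:
\begin{equation}\label{eq:bernoulli}
 1-\frac{r}{2s+1}
 \le\Bigl(\frac{2s}{2s+1}\Bigr)^{r}
 \le\Bigl(\frac{s}{s+1}\Bigr)^{r/2}.
\end{equation}
The first step is Bernoulli's inequality, and the second follows from
$4s(s+1)\le(2s+1)^2$.

\subsection{Many Early Vertices Stay Rich}\label{sec:rich}

Fix integers $m\ge2$, $k\ge1$ and $n\ge2k$. We call $v_1,\dots,v_{2k}$ the
\emph{candidates}. A candidate $v$ is \emph{rich at time $t$} if
\begin{equation}\label{eq:rich}
 d_{mt}(v)\ge\frac m{16}\sqrt{\frac t{2k}}.
\end{equation}
It is \emph{rich} if this holds for all $t=2k,\dots,n$, and \emph{poor}
otherwise.

\begin{lemma}\label{lem:rich}
Let $m\ge2$, $k\ge1$ and $n\ge2k$. With probability at least $1-2^{-k}$, at
least $k$ candidates are rich.
\end{lemma}

\begin{proof}
For a candidate $v$ and $s\ge s_0:=2km$, put
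\[
 X_s(v)=\frac{m-1}{d_s(v)-1}\sqrt{\frac s{s_0}}>0.
\]
Then $X_{s_0}(v)\le1$. If \eqref{eq:rich} fails at time $t$, then
$X_{mt}(v)>16(m-1)/m\ge8$. We \emph{freeze} $v$ at the first step $\tau(v)$
with $X_{\tau(v)}(v)\ge8$, and set $\tau(v)=\infty$ if there is no such step.
Freezing is only bookkeeping and does not affect the graph.

Fix a set $A$ of $k$ candidates, and let
\[
 Y_s=\prod_{v\in A}X_{\min\{s,\tau(v)\}}(v).
\]
Condition on $\F_s$. This determines the set $R=\{v\in A:\tau(v)>s\}$ of
vertices not yet frozen; let $r=|R|$. In the next step, the square roots
multiply $Y_s$ by $((s+1)/s)^{r/2}$. If edge $s+1$ hits $v\in R$, there is one
further factor, namely $1-1/d_s(v)$. Nothing else changes. As the edge hits at
most one vertex of $R$, \eqref{eq:rule} and \eqref{eq:bernoulli} give
\begin{align*}
 \E[Y_{s+1}\mid\F_s]
 &=Y_s\Bigl(\frac{s+1}s\Bigr)^{r/2}
   \Bigl(1-\sum_{v\in R}\frac{d_s(v)}{2s+1}\cdot\frac1{d_s(v)}\Bigr)\\
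 &=Y_s\Bigl(\frac{s+1}s\Bigr)^{r/2}\Bigl(1-\frac r{2s+1}\Bigr)\le Y_s.
\end{align*}
Hence $\E[Y_{mn}]\le\E[Y_{s_0}]\le1$.

If all vertices of $A$ are poor, then all are frozen by step $mn$, and so
$Y_{mn}\ge8^k$. By Markov's inequality this has probability at most $8^{-k}$.
There are $\binom{2k}k\le4^k$ choices for $A$. Thus, with probability at least
$1-2^{-k}$, fewer than $k$ of the $2k$ candidates are poor.
\end{proof}

\subsection{Tail Bounds}

This subsection is not needed for the main theorem, and the reader may go
directly to Section~\ref{sec:dense}. For a set $S$ of vertices, let
$d_s(S)=\sum_{v\in S}d_s(v)$. Here, and only here, we use Ville's
inequality~\cite{Ville}: a nonnegative supermartingale that starts at $z$ ever
reaches a level $\lambda>0$ with probability at most $z/\lambda$.

\begin{theorem}\label{thm:tail}
Let $m,t\ge1$, $0<\varepsilon<1$ and
$\emptyset\ne S\subseteq\{v_1,\dots,v_t\}$, and put $D=d_{mt}(S)$.
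Conditionally on $\F_{mt}$, with probability at least
$1-3e^{-\varepsilon^2D/8}$,
\[
 (1-\varepsilon)\sqrt{\frac nt}\,D<d_{mn}(S)<(1+\varepsilon)\sqrt{\frac nt}\,D
 \qquad\text{for all }n\ge t.
\]
\end{theorem}

\begin{proof}
Let $r=\lfloor\varepsilon D/2\rfloor<D$. For $s\ge mt$ put
$\rho_s=\sqrt{s/(mt)}$ and
\[
 U_s=\prod_{j=0}^{r-1}\frac{d_s(S)+j}{\rho_s},
 \qquad
 L_s=\prod_{j=1}^{r}\frac{\rho_s}{d_s(S)-j}.
\]
Edge $s+1$ hits $S$ with conditional probability $d_s(S)/(2s+1)$. Apart from
the change in $\rho_s$, a hit multiplies $U_s$ by $1+r/d_s(S)$ and $L_s$ by
$1-r/d_s(S)$. The expected factors are therefore $1+r/(2s+1)$ and
$1-r/(2s+1)$. By \eqref{eq:bernoulli} and its counterpart
\[
 1+\frac r{2s+1}\le\Bigl(\frac{2s+2}{2s+1}\Bigr)^r
 \le\Bigl(\frac{s+1}s\Bigr)^{r/2},
\]
both $U_s$ and $L_s$ are positive supermartingales.

At the start, $U_{mt}\le((1+\varepsilon/2)D)^r$ and
$L_{mt}\le((1-\varepsilon/2)D)^{-r}$. If the claimed bounds fail for some $n$,
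then $U_{mn}\ge((1+\varepsilon)D)^r$ or $L_{mn}\ge((1-\varepsilon)D)^{-r}$.
By Ville's inequality, the probability of this is at most
\[
 \Bigl(\frac{1+\varepsilon/2}{1+\varepsilon}\Bigr)^r
 +\Bigl(\frac{1-\varepsilon}{1-\varepsilon/2}\Bigr)^r
 \le2e^{-\varepsilon r/4}
 \le2e^{1/4}e^{-\varepsilon^2D/8}
 \le3e^{-\varepsilon^2D/8}.\qedhere
\]
\end{proof}

For $\varepsilon\le1/40$ and $t>\varepsilon^{-6}$, this error is at most
$\ln(15t)e^{-\varepsilon^3D}$, which gives~\cite[Theorem~3.8]{DKR}.

\section{Subdivided Cliques and Somewhere-Denseness}\label{sec:dense}

We return to the setting of Section~\ref{sec:rich}. The rich candidates will be
the principal vertices. The vertex arriving at time $t$ joins two given rich
candidates with probability at least of order $1/(kt)$, and these bounds add up
to order $\ln(n/2k)/k$. Being rich depends on the future of the process, so we
do not condition on it. We instead follow the probability that a pair has been
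rich \emph{so far} and has not been joined \emph{so far}.

Let $a$ and $b$ be distinct candidates, with $a$ the older one. A vertex $v_t$
with $2k<t\le n$ \emph{links} them if its first edge hits $a$ and its second
edge hits $b$. Note that a vertex links at most one pair.

\begin{lemma}\label{lem:link}
Let $m\ge2$, $k\ge1$ and $n\ge2k$. The probability that two given candidates
are both rich and are linked by no vertex is at most $(2k/n)^{1/(5000k)}$.
\end{lemma}

\begin{proof}
Call the candidates $a$ and $b$ as above. For $2k\le t\le n$, let $B_t$ be the
event that both are rich at the times $2k,\dots,t$ and that none of
$v_{2k+1},\dots,v_t$ links them. We have to bound $\P[B_n]$.

The event $B_t$ is determined by $\F_{mt}$. Let $t<n$, and condition on any
history of the first $mt$ edges for which $B_t$ holds. By \eqref{eq:rule},
\eqref{eq:rich} and $mt\ge3$, the vertex $v_{t+1}$ links $a$ and $b$ with
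probability
\[
 \frac{d_{mt}(a)}{2mt+1}\cdot\frac{d_{mt}(b)}{2mt+3}
 \ge\frac{m^2t}{512k}\cdot\frac1{(3mt)^2}
 \ge\frac1{5000kt}.
\]
The event $B_{t+1}$ requires that $B_t$ holds and that $v_{t+1}$ does not link
the pair. Hence $\P[B_{t+1}]\le\bigl(1-\frac1{5000kt}\bigr)\P[B_t]$, and
\[
 \P[B_n]\le\exp\Bigl(-\frac1{5000k}\sum_{t=2k}^{n-1}\frac1t\Bigr)
 \le\Bigl(\frac{2k}n\Bigr)^{1/(5000k)}.\qedhere
\]
\end{proof}

The two lemmas combine to give the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that for all $m\ge2$, $n\ge2$ and
$0<\alpha\le1/2$, the graph $G_m^n$ contains a one-subdivided clique of size
$\lfloor(\log n)^\alpha\rfloor$ with probability at least
$1-e^{-c(\log n)^\alpha}$.
\end{theorem}

\begin{proof}
Let $k$ be an integer with $2\le2k\le\sqrt n$. Suppose that at least $k$
candidates are rich and that every pair of rich candidates is linked. Linking
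vertices are not candidates, and different pairs have different linking
vertices. So $G_m^n$ contains a one-subdivided clique of size $k$. There are
fewer than $2k^2$ pairs of candidates, and $2k/n\le n^{-1/2}$.
Lemmas~\ref{lem:rich} and~\ref{lem:link} therefore give
\begin{equation}\label{eq:final}
 \P[\text{no one-subdivided clique of size $k$}]
 \le2^{-k}+2k^2\,n^{-1/(10^4k)}.
\end{equation}

As $\log n\ge1$, it suffices to treat $\alpha=1/2$. Take
$k=\lfloor\sqrt{\log n}\rfloor$, so that $n\ge2^{k^2}$. For all $n$ above an
absolute constant $n_0$, the bound \eqref{eq:final} applies and is at most
\[
 2^{-k}+2k^2\,2^{-k/10^4}\le e^{-10^{-5}\sqrt{\log n}}.
\]

For $n\le n_0$ we build the clique directly, as in~\cite[Lemma~22]{Demaine}.
Since $k+\binom k2\le k^2\le n$, we can assign to each pair among
$v_1,\dots,v_k$ its own later vertex and prescribe the targets of the first two
edges of that vertex. By \eqref{eq:rule}, each prescribed hit has conditional
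probability at least $m/(2mn)$. The clique is thus present with probability at
least $(2n)^{-k^2}$, which is positive and independent of $m$. Decreasing $c$
covers these finitely many values of $n$.
\end{proof}

\begin{corollary}\label{cor:dense}
For $m\ge2$, the graph $G_m^n$ a.a.s.\ contains a one-subdivided clique of size
$\lfloor\log n/(20000\log\log n)\rfloor$. In particular, it is a.a.s.\
somewhere-dense.
\end{corollary}

\begin{proof}
For this value of $k$ and large $n$, the bound \eqref{eq:final} is at most
$2^{-k}+2k^2/(\log n)^2$, which tends to zero. Since $k\to\infty$,
Definition~\ref{def:dense} is satisfied with $r=1$.
\end{proof}

\section{Conclusion}

To find a large one-subdivided clique, it is enough that half of the first
$2k$ vertices keep up with square-root growth to within a constant factor. One
product of stopped reciprocals shows that they do, with an error exponentially
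small in $k$. The assumption $m\ge2$ enters twice: it keeps $d_s(v)-1$
positive, and it lets one new vertex link two old ones. It cannot be dropped,
because $G_1^n$ is a forest apart from its loops.

We have not optimized the constants, and we have proved no upper bound on the
size of subdivided cliques. A natural next question is whether
$\log n/\log\log n$ is the true order of the largest one-subdivided clique for
fixed $m\ge2$.

\end{document}
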